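# The Cost of Never Forgetting: Tight Update Times for One-Pass Interpolation in Open and Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Recursive Fitting (ORFit) trains an overparameterized linear model on a stream without forgetting. After each of $K$ datapoints in $\mathbb R^p$, it returns the minimum-norm interpolator, at a cost of order $Kp$ per update. We determine how far this cost can be reduced if the learner must still fit all past data at every step, but may exceed the minimum squared norm by a factor $1+\epsilon$. The answer depends on feedback. When the stream does not react to the learner (*open loop*), we achieve amortized time $\tilde O(p/\epsilon)$. For constant $\epsilon$, this is the cost of one gradient step up to logarithmic factors. When the stream may depend on earlier parameter vectors (*closed loop*), we achieve $\tilde O(p\sqrt{K/\epsilon})$. Both bounds hold once $p\ge K^{5/2}$, and we prove that neither can be improved by a polynomial factor under the online matrix-vector multiplication conjecture. In particular, ORFit is optimal for $\epsilon\le 1/K$, and every closed-loop or deterministic learner must pay a per-update cost that grows with the length of the stream.

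## 1 Introduction

A model trained on a stream should absorb each new datapoint quickly and keep its predictions on the earlier ones. For linear models with $p$ parameters and $K\le p$ datapoints, Min, Cho, and Azizan [1] proposed ORFit, which combines orthogonal gradient descent [2] with an interpolating step size. Without a memory limit, ORFit forgets nothing and returns the interpolator that multi-pass SGD would converge to. Its $i$-th update takes $O(ip)$ operations, compared with $O(p^2)$ for recursive least-squares.

This cost still grows with $i$, whereas one of the goals set in [1] is an update cost that does not. The remedy in [1] is to compress the stored directions by incremental PCA, and later work uses sketching [3]. Both give up the guarantee that past data remain fitted. We therefore ask:

> *How much computation does it take to fit all past data at every step while staying close to the minimum-norm solution?*

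To our knowledge, no total time below ORFit's $O(K^2p)$ was known for this task. Randomized preconditioning solves one underdetermined system in time nearly linear in its size [4], but repeating it at every step is no faster than ORFit. Online matrix inversion can be accelerated by fast matrix multiplication [5], but gives no control of the norm.

The closest work is that of Jiang, Peng, and Weinstein [6] on dynamic *overdetermined* least-squares. Under row insertions, they approximate the optimal residual in nearly linear time plus a term of order $p^5$, even for adaptive inputs. They also prove conditional lower bounds of $p^{2-o(1)}$ per update when deletions are allowed or inverse-polynomial accuracy is required. Their algorithm gives no gain when $K\le p$, and their lower bounds do not cover insertions at moderate accuracy.

### 1.1 Contributions

The table shows the amortized time per update for $1/K\le\epsilon\le1$. Here $\omega<2.38$ is a matrix multiplication exponent. The lower bounds assume the online matrix-vector multiplication (OMv) conjecture [7].

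| Stream | ORFit [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| Open loop | $O(Kp)$ | $\tilde O(p/\epsilon+K^{\omega-1})$ | $K^{-o(1)}\,p/\epsilon$ |
| Closed loop | $O(Kp)$ | $\tilde O(p\sqrt{K/\epsilon}+K^3)$ | $K^{-o(1)}\,p\sqrt{K/\epsilon}$ |

- We construct a learner that fits each datapoint within a hierarchy of random subspaces orthogonal to older data. For constant $\epsilon$, it produces all $K$ interpolators in time $\tilde O(Kp+K^\omega)$, as fast as a single sketched batch solve. (§3.1, §3.2, §4.1)
- We construct a second learner that tolerates feedback and saves a factor of about $\sqrt{K\epsilon}$ over ORFit. (§3.3, §4.1)
- We prove matching lower bounds for all learners, with no restriction on memory or on the form of the update. (§4.2)

### 1.2 Connections to Related Notions

Open-loop and closed-loop streams correspond to *oblivious* and *adaptive* adversaries in dynamic algorithms. Closed loops arise in adaptive control, where the current estimate influences the next regressor. Separations between the two models are known under cryptographic assumptions [8] and, for graph problems, under fine-grained hypotheses [9]. Our results give a tight separation for linear regression. Adaptive queries are known to defeat linear sketches [10], whereas our lower bound applies to arbitrary algorithms.

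We borrow several ideas. Rebuilding on a dyadic schedule appears in [5, 15], and sketched preconditioning in [4]. Reading a matrix-vector product from an inserted row, and boosting its accuracy by iterative refinement, appear in [6]. The union bound over possible histories in Appendix D follows [11].

## 2 Preliminaries

### 2.1 Orthogonal Recursive Fitting

Consider the model $f(x;w)=x^\top w$ and a stream of at most $K$ datapoints $(x_k,y_k)\in\mathbb R^p\times\mathbb R$ with linearly independent $x_k$. We take $w_0=0$, since another initialization only shifts the labels. For an interval $J$ of indices, let $X_J$ have rows $x_k^\top$ and let $Y_J$ have entries $y_k$, for $k\in J$. Intervals are truncated at the end of the stream. We write $X_i=X_{(0,i]}$ and $Y_i=Y_{(0,i]}$.

ORFit stores the matrix $Q$ whose columns are the Gram–Schmidt orthonormalization of $x_1,x_2,\dots$. At step $i$ it moves along the $i$-th column and reaches $w_i^\star=X_i^+Y_i$. Let $Q_J$ denote the columns indexed by $J$. For $\tau<i$,

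$$\|Q_{(\tau,i]}^\top w_i^\star\|^2=\|w_i^\star-w_\tau^\star\|^2=\|w_i^\star\|^2-\|w_\tau^\star\|^2. \tag{1}$$

For $J=(t,i]$, we also have

$$X_Jz=(X_JQ_J)\,Q_J^\top z\qquad\text{whenever }X_tz=0. \tag{2}$$

The matrix $X_JQ_J$ is a diagonal block of the triangular matrix $X_iQ_{(0,i]}$. Its singular values therefore lie between the extreme singular values of $X_i$. Our algorithms never compute $Q$.

### 2.2 One-Pass Learning without Forgetting

All bounds are for a word RAM with $O(\log p)$-bit words. Fix a constant $c\ge1$, and let $4\le 2K\le p$ and $1/K\le\epsilon\le1$. A stream is *admissible* if its entries are integer multiples of $2^{-\lceil2c\log_2p\rceil}$ and

$$\|x_k\|\le2,\qquad |y_k|\le1,\qquad \sigma_{\min}(X_i)\ge p^{-c}.$$

Every nonzero $w_i^\star$ then has norm between $p^{-O(1)}$ and $p^{O(1)}$.

An *$\epsilon$-learner* must write out, before receiving datapoint $i+1$, a vector $w_i\in\mathbb R^p$ with

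$$\|X_iw_i-Y_i\|_\infty\le p^{-c},\qquad \|w_i-w_i^\star\|^2\le\epsilon\|w_i^\star\|^2. \tag{3}$$

The first condition excludes forgetting, up to working precision. The second preserves the implicit bias of ORFit. For an exact interpolator, it is equivalent to $\|w_i\|^2\le(1+\epsilon)\|w_i^\star\|^2$.

In *open loop*, the admissible stream is arbitrary but fixed in advance. In *closed loop*, datapoint $i$ may depend on $w_1,\dots,w_{i-1}$. A learner has *cost* $T$ if, with probability at least $1-1/p$, it satisfies (3) at every step and uses total time at most $T$.

The notation $\tilde O$ hides powers of $\log p$ and the dependence on $c$. We let $\omega\in(2,3]$ be any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

### 2.3 Online Matrix-Vector Multiplication

**OMv conjecture** [7]. *An algorithm receives a Boolean $d\times d$ matrix and then $d$ Boolean vectors. It must report each matrix-vector product before seeing the next vector. For no $\delta>0$ can this be done in total time $O(d^{3-\delta})$ with error probability at most $1/3$.*

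### 2.4 Random Embeddings

A matrix $\Psi$ *$\eta$-embeds* a subspace if $\big|\|\Psi x\|^2-\|x\|^2\big|\le\eta\|x\|^2$ for all $x$ in it. We use three known results, with $0<\eta<1$.

**Fact 1** [12]. *Let $r\le n\le p^{O(1)}$, with $n$ a power of two, and let $R\in\mathbb R^{n\times r}$ be a subsampled randomized Hadamard transform. Then $\|R\|^2=n/r$, and $R$ and $R^\top$ can be applied in $O(n\log n)$ operations. If $r\ge C_0\eta^{-2}k\log^2p$ for a suitable constant $C_0$, then $R^\top$ $\eta$-embeds any fixed $k$-dimensional subspace with probability at least $1-p^{-4}$.*

**Fact 2** ([13, Theorem 3.1 and §4], applied to nets). *There is a random matrix $\Psi$ with $p$ columns and $\tilde O(\eta^{-2}(k+\log N))$ rows that simultaneously $\eta$-embeds any $N$ fixed subspaces of dimension at most $k$, with probability at least $1-p^{-2}$. Both $\Psi$ and $\Psi^\top$ can be applied in $\tilde O(p)$ operations.*

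**Fact 3** [14]. *Let $Z_j$ be independent positive semidefinite $k\times k$ matrices with $\|Z_j\|\le\beta$ and $\sum_j\mathbb EZ_j=\mathrm{Id}$. Then $\sum_jZ_j\succeq\frac12\mathrm{Id}$ with probability at least $1-ke^{-1/(8\beta)}$.*

## 3 Multilevel Recursive Fitting

ORFit searches the whole null space of the past data for the shortest correction. Searching a random $r$-dimensional part of it is cheaper, but inflates the squared length of the correction by about $p/r$. Our learner tries the smallest subspace first. It moves to a larger one when the correction is too long, discarding the corrections made in the smaller ones.

### 3.1 A Hierarchy of Frames

Round $K$ up to a power of two, and let $C=\Theta(\log^6p)$ be a sufficiently large power of two. By appending zero coordinates, assume that $p=C2^L$ with $2^L\ge K$. This costs a polylogarithmic factor, and deleting the added coordinates from the output preserves (3). For $0\le\ell\le L$, put

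$$b_\ell=2^{L-\ell},\qquad r_\ell=Cb_\ell=p/2^\ell,\qquad \eta=\frac1{20L}.$$

A *block of level $\ell$* is an interval $I=(t,t+b_\ell]$, where $0\le t<K$ is a multiple of $b_\ell$. Write $\bar I=(t,t+2b_\ell]$.

Each block of level $\ell$ has a *frame* $\Omega_I\in\mathbb R^{p\times r_\ell}$. The single block of level $0$ has frame $\mathrm{Id}$. Draw independent transforms $R_\ell\in\mathbb R^{r_{\ell-1}\times r_\ell}$ as in Fact 1. If a block $I$ of level $\ell-1$ has first half $I'$ and second half $I''$, set

$$\Omega_{I'}=\Omega_IR_\ell,\qquad \Omega_{I''}=\Omega_I\Pi R_\ell, \tag{4}$$

where $\Pi$ is the orthogonal projector onto $\ker(X_{I'}\Omega_I)$. Each frame is thus determined before its block begins. The following lemma is proved in Appendix A.

**Lemma 3.1.** *For a fixed stream, with probability at least $1-1/p$, every block $I=(t,t+b_\ell]$ satisfies*

$$X_t\Omega_I=0,\qquad\|\Omega_I\|^2\le2^\ell,\qquad\big\|Q_{\bar I}^\top\Omega_I\Omega_I^\top Q_{\bar I}-\mathrm{Id}\big\|\le\eta. \tag{5}$$

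### 3.2 Multilevel Update

**Algorithm 1 (open loop).** Initialize $v_{-1}=v_0=\dots=v_L=0$. At step $i$, do the following for $\ell=L,L-1,\dots,0$, until a level accepts.

1. If $\ell\ge1$ and $b_\ell$ divides $i$, *skip* this level.
2. Let $I=(t,t+b_\ell]$ be the block containing $i$, and let $J=(t,i]$. Compute the *trial*
$$a=(X_J\Omega_I)^+(Y_J-X_Jv_{\ell-1}).$$
3. Let $\theta^2=\epsilon\|v_0\|^2/(2L^2)$. If $\ell\ge1$ and $2^\ell\|a\|^2>\theta^2$, *reject* the trial.
4. Otherwise *accept*: output $w_i=v_{\ell-1}+\Omega_Ia$, and assign $w_i$ to each of $v_\ell,\dots,v_L$.

A rejection has two possible causes. Either $w_i^\star$ has moved, or earlier corrections interfere with the new data. The first can be charged to the growth of $\|w_i^\star\|$. The next lemma shows that the second does not set off a cascade of expensive trials; its proof is in Appendix B.

**Lemma 3.2.** *Assume (5). In exact arithmetic, Algorithm 1 satisfies $X_iw_i=Y_i$ and $\|w_i-w_i^\star\|^2\le\frac\epsilon2\|w_i^\star\|^2$ at every step. If $n_\ell$ is the number of steps that reach level $\ell$, then*

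$$\sum_{\ell=0}^L2^{-\ell}n_\ell=\tilde O(1/\epsilon).$$

*These conclusions remain true if trials with $\ell\ge1$ and $\theta^2/2<2^\ell\|a\|^2\le\theta^2$ are accepted or rejected arbitrarily.*

### 3.3 Extension to Closed-Loop Streams

The outputs of Algorithm 1 reveal information about its frames, so Lemma 3.1 does not apply in closed loop. Our second learner uses a fresh sample of coordinates at every step. The sample must include all coordinates on which the row space of the data concentrates. We find these with a sketch that has little influence on the outputs. Put

$$\pi=(K\epsilon)^{-1/2},\qquad\phi=\frac{\pi}{40\ln p}.$$

Draw $\Psi$ from Fact 2 with distortion $\sqrt\phi/10$, dimension $k=K+1$, and $N=p(pK+1)^{\lceil4K/\phi\rceil}$. It has $\tilde O(K^2)$ rows.

**Algorithm 2 (closed loop).** Initialize $v=0$ and $H=\emptyset$. At step $i$:

1. Let $\hat\lambda_j$ be the squared norm of the projection of $\Psi e_j$ onto the range of $\Psi X_i^\top$. Add to $H$ every coordinate $j$ with $\hat\lambda_j\ge\phi/2$. Abort if $|H|>4K/\phi$.
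2. Draw a diagonal matrix $D$. For $j\in H$, set $D_{jj}=1$. Independently for each $j\notin H$, set $D_{jj}=\pi^{-1/2}$ with probability $\pi$, and $D_{jj}=0$ otherwise.
3. Compute $u=D(X_iD)^+(Y_i-X_iv)$.
4. If $\|u\|^2\le\frac\epsilon2\|v\|^2$, output $v+u$. Otherwise *rebuild*: compute $w_i^\star$, assign it to $v$, and output it.

**Remark 3.1 (Memory).** Both algorithms use $\tilde O(Kp)$ words, like ORFit without a memory limit. They retain the feature vectors, whereas ORFit retains an orthonormal basis of their span. Their benefit is in computation only.

## 4 Theoretical Results

### 4.1 Cost of the Two Learners

A trial at level $\ell$ can be computed in time $\tilde O(Kp/2^\ell+p)$, because the frames of the smaller blocks provide a preconditioner. Combining this with Lemma 3.2 gives our first result, proved in Appendix C.

**Theorem 4.1.** *Algorithm 1 can be implemented as an open-loop $\epsilon$-learner with cost $\tilde O(Kp/\epsilon+K^\omega)$.*

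For $p\ge K^2$, ordinary matrix multiplication already gives cost $\tilde O(Kp/\epsilon)$.

Algorithm 2 spends about $\pi Kp$ time per step and performs about $1/(\pi\epsilon)$ rebuilds, each costing about $Kp$. Our choice of $\pi$ balances the two totals. The details are in Appendix D.

**Theorem 4.2.** *Algorithm 2 can be implemented as a closed-loop $\epsilon$-learner with cost $\tilde O(Kp\sqrt{K/\epsilon}+K^4)$.*

### 4.2 Optimality

We first explain where the two rates come from. An initial segment of the stream can encode a matrix $A$, so that every later interpolator exhibits a pair $(u,Au)$. We then steer $u$ with $q$ orthonormal datapoints of label $1$. The learner may miss the intended $u$ by a squared distance of order $\epsilon q$. For $q\ll1/\epsilon$, it therefore performs $q$ approximate multiplications by $A$.

In closed loop, we can return the learner's error to it as a datapoint with label $0$. Its next error must be orthogonal to that one. After $h$ repetitions, an average of its outputs has squared error of order $\epsilon q/h$. It suffices to take $h$ of order $\epsilon q$, and the stream has room for this as long as $q\ll\sqrt{K/\epsilon}$.

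There is one further obstacle: datapoints cannot be deleted, so earlier ones may block later queries. Appendix E removes it and proves the following theorem.

**Theorem 4.3.** *Assume the OMv conjecture, and let $c$ be at least a sufficiently large absolute constant. Fix $\alpha\ge1$, $\gamma\in[0,1]$, and $\delta>0$. Let $p=\lceil2K^\alpha\rceil$ and $\epsilon=K^{-\gamma}$. Then:*

1. *No open-loop $\epsilon$-learner has cost $O(K^{1-\delta}p/\epsilon)$.*
2. *No closed-loop $\epsilon$-learner has cost $O(K^{1-\delta}p\sqrt{K/\epsilon})$.*

*Both statements hold even for streams with labels in $\{0,1\}$ and all singular values of $X_i$ in $[1/2,2]$.*

A deterministic learner is automatically a closed-loop learner, and an $\epsilon$-learner also qualifies for every larger $\epsilon$. We obtain the following consequences.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3 on OMv, $c$, and $p$:*

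1. *Maintaining ORFit's solution, even to accuracy $\epsilon=1/K$, requires amortized time $K^{1-o(1)}p$.*
2. *For constant $\epsilon\in(0,1]$ and $p\ge K^{\omega-1}$, amortized time $\tilde O(p)$ is achievable in open loop. Every closed-loop or deterministic learner requires $K^{1/2-o(1)}p$.*

## 5 Conclusion

For sufficiently overparameterized linear models, and assuming the OMv conjecture, an update that forgets nothing costs $p/\epsilon$ in open loop and $p\sqrt{K/\epsilon}$ in closed loop, up to subpolynomial factors. The two rates meet ORFit's cost at $\epsilon=1/K$.

Several questions remain. The term $K^4$ in Theorem 4.2 leaves a gap when $p<K^{5/2}$. Our lower bounds use the high-precision fit in (3), and do not address learners that tolerate a constant amount of forgetting. Finally, our upper bounds are amortized and carry large logarithmic factors, and we have not evaluated the algorithms experimentally.

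## A Proof of Lemma 3.1

The first two properties follow by induction from (4) and $\|R_\ell\|^2=2$.

For the third, put $\eta'=\eta/(2L)$ and $G_I=Q_{\bar I}^\top\Omega_I\Omega_I^\top Q_{\bar I}$. We show by induction that, at level $\ell$, the eigenvalues of $G_I$ lie in

$$[(1-\eta')^\ell,(1+\eta')^\ell]\subseteq[1-\eta,1+\eta].$$

At level $0$, we have $G_I=\mathrm{Id}$. Let $I$ have level $\ell-1$ and halves $I'$ and $I''$. The intervals $\bar I'$ and $\bar I''$ are contained in $\bar I$, and $\bar I''$ is disjoint from $I'$.

For the first half, the Gram matrix of $\Omega_I^\top Q_{\bar I'}$ is a principal submatrix of $G_I$.

For the second half, (2) gives $\ker(X_{I'}\Omega_I)=\ker(Q_{I'}^\top\Omega_I)$. Hence the Gram matrix of $\Pi\Omega_I^\top Q_{\bar I''}$ is the Schur complement

$$G_{22}-G_{21}G_{11}^{-1}G_{12},$$

where the subscripts $1$ and $2$ select the indices $I'$ and $\bar I''$ of $G_I$.

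Principal submatrices and Schur complements of a positive definite matrix have eigenvalues between its extreme eigenvalues. The column spaces of $\Omega_I^\top Q_{\bar I'}$ and $\Pi\Omega_I^\top Q_{\bar I''}$ have dimension at most $2b_\ell$ and are independent of $R_\ell$. By Fact 1 and the choice of $C$, the matrix $R_\ell^\top$ $\eta'$-embeds each with probability at least $1-p^{-4}$. This gives the induction step. A union bound over the at most $2K+L$ blocks completes the proof. ∎

## B Proof of Lemma 3.2

**Correctness.** Let $I=(t,t+b_\ell]$ contain $i$, and suppose that all earlier outputs were interpolators. If $t>0$, then step $t$ skipped all levels from $L$ down to $\ell$, so it assigned $v_{\ell-1}$. Thus $v_{\ell-1}=w_\tau$ for some $\tau\ge t$, and $v_{\ell-1}$ fits the first $t$ datapoints. By (2) and (5), $X_J\Omega_I$ has full row rank and $X_t\Omega_I=0$. Therefore $v_{\ell-1}+\Omega_Ia$ fits the first $i$ datapoints.

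At all times, $v_0=w_s^\star$ for some $s\le i$. For $j\ge1$, the difference $u_j=v_j-v_{j-1}$ is either zero or a correction accepted at level $j$. Assigning $v_0$ erases all corrections, so each surviving correction was accepted under the current $\theta$. By (5), $\|u_j\|\le\theta$.

The vector $w_i-w_i^\star$ is the projection of $w_i$ onto $\ker X_i$, and this projection annihilates $v_0$. Hence

$$\|w_i-w_i^\star\|^2\le L^2\theta^2\le\tfrac\epsilon2\|w_i^\star\|^2,\qquad\|w_i^\star\|\le\|w_i\|\le2\|v_0\|. \tag{6}$$

**Two types of rejection.** A rejection with $\theta=0$ occurs only at the first nonzero label. Consider any other rejection, at level $\ell$ and step $i$. Let $\tau<i$ be the last step that assigned $v_{\ell-1}$. Since step $i$ assigns $v_{\ell-1}$ again, the intervals $(\tau,i]$ of different rejections at level $\ell$ are disjoint.

We have $X_\tau(w_i^\star-w_\tau)=0$ and $\tau\ge t$. By (2),

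$$a=(Q_J^\top\Omega_I)^+Q_J^\top(w_i^\star-w_\tau).$$

By (5), it follows that

$$\frac{\theta^2}{2^{\ell+1}}<\|a\|^2\le2\|Q_{(\tau,i]}^\top(w_i^\star-w_\tau)\|^2\le4\|Q_{(\tau,i]}^\top w_i^\star\|^2+4\|Q_{(\tau,i]}^\top w_\tau\|^2.$$

One of the last two squared norms therefore exceeds $2^{-\ell}\theta^2/16$. Call the rejection *type 1* if the first does, and *type 2* otherwise. Let $f_\ell^{(1)}$ and $f_\ell^{(2)}$ count the two types, and put $W=\sum_j2^{-j}n_j$.

**Type 1.** The vector $v_0$ has not changed since the end of step $\tau$. By (1) and (6),

$$\|w_i^\star\|^2\ge\Big(1+\frac{\epsilon}{128L^22^\ell}\Big)\|w_\tau^\star\|^2.$$

The nonzero norms $\|w_i^\star\|$ are nondecreasing and lie within a factor $p^{O(1)}$ of each other. Hence $2^{-\ell}f_\ell^{(1)}=O(L^2\log p/\epsilon)$.

**Type 2.** We have $w_\tau=v_0+\sum_{1\le j<\ell}u_j$ and $Q_{(\tau,i]}^\top v_0=0$. By the Cauchy–Schwarz inequality,

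$$\frac{2^{-\ell}}{16}<L\sum_{1\le j<\ell}\frac{\|Q_{(\tau,i]}^\top u_j\|^2}{\theta^2}. \tag{7}$$

Fix one correction $u=\Omega a'$, accepted at level $j\ge1$ and step $s$, in a block $(t',e]$ with frame $\Omega$. It is erased during step $e$ at the latest. Every instance of (7) in which it appears thus has $(\tau,i]\subseteq(s,e]$ and the same value of $\theta$.

Since $a'$ is a minimum-norm solution, $a'=\Omega^\top Q_{(t',s]}z$ for some $z$. By (5) and the acceptance test, $\|z\|^2\le2\|a'\|^2\le2^{1-j}\theta^2$. The matrix $Q_{(s,e]}^\top\Omega\Omega^\top Q_{(t',s]}$ is an off-diagonal block of the matrix in (5), so

$$\|Q_{(s,e]}^\top u\|^2\le\eta^2\|z\|^2\le2^{1-j}\eta^2\theta^2.$$

At most $n_j$ corrections are accepted at level $j$. Summing (7) over the disjoint intervals at level $\ell$ gives $2^{-\ell}f_\ell^{(2)}\le32L\eta^2W$.

**Summation.** A step reaches level $\ell-1$ only through a skip or a rejection at level $\ell$. Thus

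$$n_{\ell-1}\le K/b_\ell+1+f_\ell^{(1)}+f_\ell^{(2)}.$$

Multiply by $2^{1-\ell}$ and sum over $1\le\ell\le L$. Since $2^{-\ell}K/b_\ell\le1$ and $2^{-L}n_L\le1$, we obtain

$$W\le O(L^3\log p/\epsilon)+64L^2\eta^2W.$$

As $64L^2\eta^2=0.16$, the claim follows. ∎

## C Proof of Theorem 4.1

Assume (5). We first count arithmetic operations and then account for rounding.

**Maintaining the frames.** Let $\ell_0$ be the level with $b_{\ell_0}=K$. Each level $\ell\le\ell_0$ has one block, with frame $R_1\cdots R_\ell$. When $x_k$ arrives, we store $x_k^\top R_1\cdots R_\ell$ for all these levels, in time $\tilde O(p)$.

For $\ell\ge\ell_0$, write $\Omega_I=R_1\cdots R_{\ell_0}\Gamma_I$ and store $\Gamma_I\in\mathbb R^{CK\times r_\ell}$. Products between data and these frames can then be computed in dimension $CK$. When such a block is complete, we also store $(X_I\Omega_I)^+$.

Computing (4) and this pseudoinverse takes $\tilde O(1)$ matrix products, each with one dimension at most $CK$ and the other two $\tilde O(b_\ell)$. Inversion reduces to multiplication as described under "Rounding" below. The cost per block is $\tilde O(Kb_\ell^{\omega-1})$. Level $\ell$ has $K/b_\ell$ blocks, so all this work takes time $\tilde O(K^\omega)$.

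**Maintaining the residuals.** When datapoint $k$ arrives, record $y_k-x_k^\top v_\ell$ for every $\ell$. Suppose that $v_{\ell-1}$ was last assigned at step $\tau$, with $\tau=0$ if it never was. Then $\rho=Y_J-X_Jv_{\ell-1}$ vanishes on indices up to $\tau$, and its other entries have been recorded.

**A preconditioner.** The binary expansion of $i-t$ splits $J=(t,i]$ into consecutive complete blocks $I_1,\dots,I_s$ of strictly decreasing lengths, with $s\le L$. Define a linear map $F\rho=(a_1,\dots,a_s)$ by

$$a_j=(X_{I_j}\Omega_{I_j})^+\Big(\rho_{I_j}-X_{I_j}\sum_{k<j}\Omega_{I_k}a_k\Big).$$

Keeping the running sum in dimension $CK$, we can apply $F$ in time $\tilde O(K|J|)$. Running the substitution in reverse applies $F^\top$ at the same cost.

For arbitrary $\rho$, the vector $z=\sum_j\Omega_{I_j}a_j$ satisfies $X_tz=0$ and $X_Jz=\rho$, since later frames annihilate earlier data. By (2), $Q_J^\top z=(X_JQ_J)^{-1}\rho$.

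Write $a_j=\Omega_{I_j}^\top Q_{I_j}g_j$ and $g=(g_1,\dots,g_s)$. By (5),

$$(1-\eta)\|g\|^2\le\|F\rho\|^2\le(1+\eta)\|g\|^2.$$

The vector $Q_J^\top\Omega_{I_j}a_j$ vanishes on the indices before $I_j$. All other indices of $J$ lie in $\bar I_j$, because the block lengths decrease. By (5), this vector differs from $g_j$, padded with zeros, by at most $\eta\|g_j\|$. Summing over $j$ gives

$$\|(X_JQ_J)^{-1}\rho-g\|\le\eta\sqrt L\,\|g\|\le0.05\|g\|.$$

Consequently, the nonzero singular values of

$$B=FX_J\Omega_I=(FX_JQ_J)(Q_J^\top\Omega_I)$$

lie in $[0.95/1.05,\,1.05/0.95]$. Since $F$ is injective, the iteration

$$a\leftarrow a+B^\top(F\rho-Ba), \tag{8}$$

started at zero, converges to $(X_J\Omega_I)^+\rho$. Its error shrinks by a factor of at least $4$ in each iteration.

One iteration takes time $\tilde O(Kr_\ell)$, and forming $\Omega_Ia\in\mathbb R^p$ takes time $\tilde O(Kr_\ell+p)$. With $\tilde O(1)$ iterations per trial, Lemma 3.2 bounds the total time by

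$$\tilde O\Big(Kp+K^\omega+Kp\sum_\ell2^{-\ell}n_\ell\Big)=\tilde O(Kp/\epsilon+K^\omega).$$

**Rounding.** Compare the computed run with the exact run that makes the same decisions. We choose the accuracies in three steps.

1. A trial is an affine function of $v_{\ell-1}$ with Lipschitz constant $p^{O(1)}$. Each output depends on a chain of at most $L+1$ trials, however long the stream is. Thus $O(L\log p)$ iterations of (8) give any prescribed inverse-polynomial accuracy.
2. With this number fixed, each output and each trial is obtained from the data, frames, and stored pseudoinverses by matrix sums and products of polylogarithmic depth. All operands have norm at most $2^{\mathrm{polylog}\,p}$. Polylogarithmically many accurate bits in the operands and operations therefore suffice.
3. Each matrix $G$ that we invert is the Gram matrix of the rows of $X_{I'}\Omega_I$ or $X_I\Omega_I$. By (2) and (5), its eigenvalues lie between $p^{-O(1)}$ and $p^{O(1)}$. Each frame or pseudoinverse is thus a locally $p^{O(1)}$-Lipschitz function of the frame it is computed from, and these dependencies have depth at most $L+1$. After scaling so that $\|G\|\le1$, the first $O(\log p)$ factors of $G^{-1}=\prod_{j\ge0}\big(\mathrm{Id}+(\mathrm{Id}-G)^{2^j}\big)$ give the required accuracy.

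Fixed-point arithmetic with polylogarithmically many bits therefore suffices. Matrix products are evaluated exactly and then rounded.

We compare the computed value of $2^\ell\|a\|^2$ with $\frac34\theta^2$. A nonzero $\theta$ is at least $p^{-O(1)}$, so the decisions are among those allowed by Lemma 3.2. Before the first nonzero label, all outputs are exactly zero. At that label, every trial has norm at least $p^{-O(1)}$, so those at positive levels are correctly rejected. The slack in (6) now gives (3). ∎

## D Proof of Theorem 4.2

**The sketch remains accurate.** Fix all randomness other than $\Psi$, including that of the data source. The outputs depend on $\Psi$ only through the *history* of $H$, meaning the list of inserted coordinates and their insertion times. There are at most $(pK+1)^{\lceil4K/\phi\rceil}$ histories without an abort.

For each such history, run the algorithm with that history imposed in place of Step 1. This defines a stream independent of $\Psi$. By Fact 2, with probability at least $1-p^{-2}$, the matrix $\Psi$ embeds the span of each such stream together with any one vector $e_j$, with distortion $\zeta=\sqrt\phi/10$. Assume this event. The actual stream, up to and including the step of a possible abort, is a prefix of one of these streams.

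Let $\lambda_j=\|Q_{(0,i]}^\top e_j\|^2$. With $x$ ranging over unit vectors in the row space of $X_i$,

$$\sqrt{\lambda_j}=\max_x\langle x,e_j\rangle,\qquad\sqrt{\hat\lambda_j}=\max_x\frac{\langle\Psi x,\Psi e_j\rangle}{\|\Psi x\|}.$$

The embedding preserves these inner products up to $\zeta$, so

$$\frac{\sqrt{\lambda_j}-\zeta}{\sqrt{1+\zeta}}\le\sqrt{\hat\lambda_j}\le\frac{\sqrt{\lambda_j}+\zeta}{\sqrt{1-\zeta}}.$$

Hence $\lambda_j\ge\phi$ implies $\hat\lambda_j\ge0.7\phi$, and $\lambda_j\le\phi/4$ implies $\hat\lambda_j\le0.4\phi$. The scores $\lambda_j$ are nondecreasing in $i$ and sum to $i$. Thus the algorithm never aborts, and $H$ contains every $j$ with $\lambda_j\ge\phi$.

**Rebuilds are rare.** The sample at step $i$ is drawn after $x_i$ is fixed. The matrix $Q_{(0,i]}^\top D^2Q_{(0,i]}$ has expectation $\mathrm{Id}$ and is a sum of independent terms, one per coordinate. Terms outside $H$ have norm at most $\phi/\pi=1/(40\ln p)$. Terms in $H$ are deterministic and can be split into pieces of at most this norm. By Fact 3,

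$$Q_{(0,i]}^\top D^2Q_{(0,i]}\succeq\tfrac12\mathrm{Id}$$

with conditional probability at least $1-p^{-4}$. Since $v=w_\tau^\star$ for some $\tau<i$, (1) and (2) give

$$\|u\|^2\le\frac2\pi\|w_i^\star-v\|^2=\frac2\pi\big(\|w_i^\star\|^2-\|v\|^2\big).$$

Even if the threshold in Step 4 is lowered by a factor of two, each rebuild after the first multiplies $\|v\|^2$ by at least $1+\pi\epsilon/8$. There are therefore $\tilde O(1/(\pi\epsilon))=\tilde O(\sqrt{K/\epsilon})$ rebuilds.

**Running time.** Let $E$ have at most $K$ linearly independent rows and $m$ nonzero columns. To compute $E^+\rho$, restrict to these columns and draw a fresh transform $R$ from Fact 1 that $0.1$-embeds the row space. Take $R=\mathrm{Id}$ if $m$ is below the required sketch size. The iteration

$$a\leftarrow a+E^\top(ERR^\top E^\top)^{-1}(\rho-Ea),$$

started at zero, converges geometrically. It reaches inverse-polynomial accuracy in time $\tilde O(Km+K^3)$.

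In Step 3, a Chernoff bound gives $m=\tilde O(\pi p+K^{3/2})$ with probability at least $1-p^{-4}$. The residuals are recorded on arrival, as in Appendix C. In a rebuild, $m\le p$.

In Step 1, $\hat\lambda_j$ increases by $(\Psi^\top z)_j^2$, where $z$ is the newest Gram–Schmidt vector of $\Psi x_1,\dots,\Psi x_i$. We compute $z$ from these stored sketches and their Gram matrix in time $\tilde O(K^3)$, and then apply $\Psi^\top$. The total time is

$$\tilde O\Big(K(p+\pi Kp+K^3)+\sqrt{K/\epsilon}\,(Kp+K^3)\Big)=\tilde O\big(Kp\sqrt{K/\epsilon}+K^4\big).$$

All inverted matrices have eigenvalues between $p^{-O(1)}$ and $p^{O(1)}$. Both $v$ and $z$ are computed afresh from the data, and both threshold tests have constant slack. Rounding is therefore handled as in Appendix C. The failure probabilities sum to less than $1/p$. ∎

## E Proof of Theorem 4.3

Let $M=1/\epsilon$ in open loop and $M=\sqrt{K/\epsilon}$ in closed loop. In both cases $M\le K$. Suppose that a learner has cost $T=O(K^{1-\delta}pM)$.

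If $M=1$, this is less than the time needed to write the outputs. Otherwise, by decreasing $\delta$, we may assume that $M\ge K^\delta$. For large $K$, set

$$n=\lfloor K/2\rfloor,\quad d=p-n,\quad q=\lfloor MK^{-\delta/2}\rfloor,\quad h=\lceil400\epsilon q\rceil,\quad N=\lceil K^{\delta/4}\rceil.$$

In both cases,

$$q(h+1)=O(K^{1-\delta/2}). \tag{9}$$

We will multiply any $A\in\{0,1\}^{n\times d}$ by $q$ Boolean vectors online, with probability $1-o(1)$, in time

$$\tilde O(qK^{1-\delta/4}p). \tag{10}$$

This contradicts the OMv conjecture. Indeed, pad a square instance to size $d\times d$, which increases its size by at most a constant factor. Split its rows into $\lceil d/n\rceil$ groups and its queries into $\lceil d/q\rceil$ consecutive groups. For each pair of groups, take the majority answer of $O(\log d)$ independent runs. The total time is $\tilde O(d^3K^{-\delta/4})$, and $K=\Theta(d^{1/\alpha})$.

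In E.1–E.3 we use exact arithmetic and assume exact interpolation. We remove both assumptions in E.4. Call a vector $g\in\mathbb R^d$ *known* if we hold both $g$ and $Ag$. Linear combinations of known vectors are known.

### E.1 One Copy of the Learner

Let $\sigma$ be the largest power of two not exceeding $p^{-2}$, so that $\sigma^2\|A\|^2\le p^{-2}\le\epsilon$. Start the learner on the $n$ rows of $[\,\sigma A\ \ \mathrm{Id}\,]$, all with label $0$. Every later output has the form $w=(u,-\sigma Au)$, so $u$ is known.

To *feed* $v\in\mathbb R^d$ means to present the feature vector $(v,0)$. The vectors fed to a copy will be orthonormal. At most $q$ will have label $1$, and at most $qh$ will have label $0$. By (9), the stream has length at most $K$. Its data matrix is within $1/p$ of a matrix with orthonormal rows.

Let $\bar u$ be the sum of the vectors fed with label $1$, and let $\xi=u-\bar u$ be the current *error*. Since $w$ interpolates, $\xi$ is orthogonal to every fed vector. The vector $(\bar u,-\sigma A\bar u)$ also interpolates, and has squared norm at most $(1+\epsilon)\|\bar u\|^2$. By (3),

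$$\|\xi\|^2=\|u\|^2-\|\bar u\|^2\le\big((1+\epsilon)^2-1\big)\|\bar u\|^2\le3\epsilon q. \tag{11}$$

For a unit vector $v$ orthogonal to all fed vectors, define the procedure $\mathrm{Ask}(v)$:

1. Feed $v$ with label $1$.
2. While $\|\xi\|>1/10$ and this call has made fewer than $h$ probes, make a *probe*: record $\xi$, feed $\xi/\|\xi\|$ with label $0$, and recompute $\xi$.

In open loop, $3\epsilon q\le3K^{-\delta/2}$, so the loop would never be entered. We omit it in that case.

Let $\xi_1,\dots,\xi_s$ be the errors recorded in one call. They are mutually orthogonal, and each $\bar u+\xi_j$ is known. If $s\ge1$, define

$$\bar\xi=\frac{\sum_j\|\xi_j\|^{-2}\xi_j}{\sum_j\|\xi_j\|^{-2}},\qquad z=\frac{\bar\xi}{\|\bar\xi\|}.$$

Then $\bar u+\bar\xi$ and all differences $\xi_j-\bar\xi$ are known. By (11),

$$\|\bar\xi\|^2=\Big(\sum_j\|\xi_j\|^{-2}\Big)^{-1}\le\frac{3\epsilon q}s. \tag{12}$$

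When the call ends, either the last output or $\bar u+\bar\xi$ is a known vector within $1/10$ of $\bar u$. Subtract the corresponding vector from the previous call, or zero if this is the first call. Since $\bar u$ has increased by $v$, we obtain a known vector $\hat v$ with

$$\|\hat v-v\|\le1/5. \tag{13}$$

Next, we show that the probes of one call add at most one direction that is not known. For any $r\in\mathbb R^d$, put $\beta_j=\langle\xi_j,r\rangle/\|\xi_j\|^2$. By (12), $\sum_j\beta_j=\langle\bar\xi,r\rangle/\|\bar\xi\|^2$. The projection of $r$ onto the span of these probes is therefore

$$\sum_j\beta_j\xi_j=\sum_j\beta_j(\xi_j-\bar\xi)+\langle z,r\rangle z,$$

and the sum on the right is known.

Give the copy a list $Z$. After each call, append $v$ to it, and also append $z$ if $s\ge1$. This list is orthonormal; let $P_Z$ be the projector onto its span. In time $O(q(h+1)p)$, we can decompose any $r$ as

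$$r=r_{\mathrm{known}}+P_Zr+r_\perp, \tag{14}$$

where $r_{\mathrm{known}}$ is known and $r_\perp$ is the component of $r$ orthogonal to all fed vectors.

### E.2 Halving the Error

A *stage* receives at most $q$ unit vectors $g$ online. For each, it returns a known $\hat g$ with $\|g-\hat g\|\le1/2$.

A stage contains $N$ independent copies of the learner. It also maintains a subspace $S$, initially zero, with an orthonormal basis of known vectors. On input $g$, it computes $r=g-P_Sg$ and distinguishes two cases.

*Case 1: every copy has $\|P_Zr\|>1/4$.* Compute $Ar$ directly, in time $O(Kp)$. Add $r/\|r\|$ to the basis of $S$, and return $\hat g=g$.

*Case 2: some copy has $\|P_Zr\|\le1/4$.* Take the first such copy and form (14). If $\|r_\perp\|\le1/5$, return $P_Sg+r_{\mathrm{known}}$. Otherwise call $\mathrm{Ask}(r_\perp/\|r_\perp\|)$ on this copy, and return

$$\hat g=P_Sg+r_{\mathrm{known}}+\|r_\perp\|\hat v.$$

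By (13) and $\|r_\perp\|\le1$, the error is at most $1/4+1/5<1/2$.

To count the direct multiplications, consider the potential

$$\Phi=\sum_{\text{copies}}\ \sum_{z\in Z}\mathrm{dist}(z,S)^2.$$

It starts at zero and is nonnegative. Case 2 increases it by at most $2$. Case 1 decreases it by

$$\sum_{\text{copies}}\frac{\|P_Zr\|^2}{\|r\|^2}>\frac N{16}.$$

Hence Case 1 occurs at most $32q/N$ times. The total time of a stage is

$$\tilde O\Big(N(T+Kp)+\frac qNKp+q^2(h+1)p\Big).$$

By (9) and the choices of $q$ and $N$, this is within (10).

### E.3 Exact Products

Chain $O(\log p)$ independent stages. Given a Boolean vector $g$, start with $g$ as the residual. Each stage receives the normalized residual, and its answer is rescaled and subtracted. Stop when the residual has norm at most $1/(4p)$.

We then hold a known vector $\hat g$ with $\|Ag-A\hat g\|_\infty\le1/4$. Rounding gives the integer vector $Ag$, and hence the Boolean product.

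It remains to check that the learner's guarantee applies to each copy.

- *Closed loop.* Fix the randomness of all other copies. The datapoints given to this copy are then functions of its own earlier outputs.
- *Open loop.* There are no probes. Within a stage, the lists $Z$, the subspace $S$, the choice of copy, and the fed vectors depend only on the inputs of that stage. These inputs depend only on $A$, the Boolean queries, and the randomness of earlier stages. Thus each copy receives a stream independent of its own randomness.

All streams are valid until the first failure of a copy. A union bound gives failure probability $O(N\log p/p)=o(1)$. We stop any run that exceeds its time budget.

### E.4 Finite Precision

Let $\nu=p^{-c}$. The reduction works with $O(\log p)$-bit numbers and rounds each fed vector to the admissible grid. We show that the loss of orthogonality does not accumulate.

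A vector fed with label $1$, or added to the basis of $S$, is obtained by projecting off the earlier vectors of its family and normalizing. The norm before normalization is bounded below by a constant. Suppose that the matrix $V$ of earlier vectors satisfies $\|V^\top V-\mathrm{Id}\|\le1/2$. Then $O(\log p)$ applications of $\mathrm{Id}-VV^\top$ perform the projection to any prescribed inverse-polynomial accuracy. The new vector therefore has inner product $O(\nu)$ with each earlier one. This computation adds only a logarithmic factor to the time.

Probes are not reorthogonalized. For an earlier vector $v$ of label $1$, (3) gives

$$|\langle v,\xi\rangle|\le|\langle v,u\rangle-1|+|\langle v,\bar u\rangle-1|=O(q\nu).$$

Recorded errors have norm bounded below by a constant. Hence every inner product between a probe and a vector of label $1$ is $O(q\nu)$, whichever came first. For an earlier probe $v'$, it follows that

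$$|\langle v',\xi\rangle|\le\nu+|\langle v',\bar u\rangle|=O(q^2\nu).$$

By induction, the Gram matrix of the fed vectors stays within $O(Kq^2\nu)$ of the identity in operator norm. For large $c$, the streams are thus admissible and have singular values in $[1/2,2]$. Each output lies within $2\sqrt K\nu$ of an exact interpolator, and its last $n$ coordinates determine $Au$ up to an entrywise error of $\nu/\sigma$.

Each relation in (11)–(14) involves $O(K)$ vectors. Their norms and coefficients, and the reciprocals of all denominators, are bounded by fixed powers of $p$. Likewise, each returned vector is a combination of $O(K)$ learner outputs and basis vectors of $S$, with coefficients bounded by a fixed power of $p$. These relations, and the reported products with $A$, therefore hold up to error $p^{C_1}\nu$, where $C_1$ is independent of $c$.

For a sufficiently large absolute constant $c$, each stage still halves the residual, and Case 1 still decreases $\Phi$ by at least $N/17$. The final entrywise error remains below $1/2$. This proves (10) on the word RAM. ∎
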